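# Minimax Risk for Mixture Density Estimation under the $h$-Lifted Kullback–Leibler Divergence with a Limited Auxiliary Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum $h$-lifted likelihood estimator ($h$-MLLE) of Chiu Chong, Nguyen and Nguyen (2024) avoids integration by evaluating the component densities at the $n$ observations and at $n$ simulated points. We determine how far the number $m$ of auxiliary points can be reduced, by any method. For bounded components that are Lipschitz in a $d$-dimensional parameter, and a target in their convex hull, the minimax risk is
$$\max\Big\{n^{-\frac{d+2}{2d+2}},\ \min\big\{n^{-\frac{d+1}{2d+1}},\ (nm^d)^{-\frac1{d+1}}\big\}\Big\},$$
up to a factor $n^{o(1)}$. Thus $n^{1/2+o(1)}$ auxiliary points are necessary and sufficient for the optimal exponent, whatever the value of $d$. In particular, every estimator that sees the components only at the observations has a polynomially larger worst-case risk than the $h$-MLLE, although the model is convex and correctly specified. For arbitrary bounded targets, the threshold rises to $n^{1+o(1)}$.

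## 1 Introduction

Let $\mathcal X=[0,1]$ carry Lebesgue measure $\mu$, and let $X_1,\dots,X_n$ be independent observations with density $f$. We estimate $f$ by a mixture of densities from a class
$$\mathcal P=\{\varphi(\cdot;\theta):\theta\in\Theta\},\qquad \Theta=[0,1]^d .$$
Write $\mathcal C_k$ for the $k$-component mixtures and $\mathcal C$ for the set of all mixtures $\int\varphi(\cdot;\theta)\,\mathrm dG(\theta)$. We call $\varphi$ *admissible* if
$$0\le\varphi\le4,\qquad |\varphi(x;\theta)-\varphi(x;\theta')|\le\|\theta-\theta'\|_1\quad\text{for all }x,\theta,\theta'. \tag{1}$$
The components may vanish, and they need only be measurable in $x$.

Throughout, $h$ is a fixed density with $0<a\le h\le b$. The letters $c$ and $C$ denote positive constants that depend only on $d,a,b$ and may change between expressions.

### 1.1 Risk bounds and the auxiliary sample

Li and Barron (1999) and Rakhlin et al. (2005) bounded the Kullback–Leibler (KL) risk of mixture estimators for densities bounded away from zero. The least-squares method of Klemelä (2007) needs no positivity, but it requires integrals of the candidate densities. Chiu Chong et al. (2024) avoided both requirements by using the divergence
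$$\mathrm{KL}_h(f\|g)=\int(f+h)\log\frac{f+h}{g+h}\,\mathrm d\mu .$$
They simulate $Y_1,\dots,Y_n$ from $h$ and define the $h$-MLLE by
$$f_{k,n}\in\operatorname*{arg\,max}_{g\in\mathcal C_k}\ \sum_{i=1}^n\big\{\log(g+h)(X_i)+\log(g+h)(Y_i)\big\}.$$
Under (1) and for bounded $f$, their Corollary 6 gives
$$\mathbf E\,\mathrm{KL}_h(f\|f_{k,n})-\mathrm{KL}_h(f\|\mathcal C)=O\big(k^{-1}+n^{-1/2}\big),$$
where $\mathrm{KL}_h(f\|\mathcal C)=\inf_{g\in\mathcal C}\mathrm{KL}_h(f\|g)$.

Their Appendix B.1 introduces the size of the auxiliary sample as a free parameter, and then sets it to $n$. That sample is independent of the data, and the maximum likelihood estimator (MLE) does without it. We ask how much of it is needed.

### 1.2 Main contributions

We find the exponent of the minimax risk for every number $m$ of auxiliary evaluations.

- If $f\in\mathcal C$, the exponent is constant up to $m=n^{d/(2d+1)}$, improves until $m=\sqrt n$, and is constant thereafter.
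- At $m=0$, this gives a polynomial separation between the $h$-MLLE and all procedures based on the observed likelihood alone.
- If $f$ may lie outside $\mathcal C$, then $m$ must be of order $n$, up to logarithms, to retain the optimal rate. The choice of Chiu Chong et al. is therefore essentially necessary for an optimal oracle inequality, but is the square of what a correctly specified model requires.

The lower bounds allow the auxiliary points to be chosen adaptively. The upper bounds use only independent draws from $h$.

### 1.3 Relevant literature

The exponent $(d+2)/(2d+2)$ is the classical one given by the entropy of convex hulls (Ball and Pajor, 1990); see van de Geer (1996) for the use of such bounds in mixture models. The exponent $(d+1)/(2d+1)$ is what a Hellinger entropy calculation gives as an upper bound. We claim no novelty for these two upper bounds. Our contributions are the lower bounds that depend on $m$, and the matching upper bound for $m\ll n$.

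Optimal KL rates for finite dictionaries are due to Dalalyan and Sebbar (2018) and, without bounds on density ratios, to Compton et al. (2026). Nguyen et al. (2025) obtain fast least-squares rates for location–scale mixtures. These works treat the components as fully known and do not limit their evaluation.

Birgé and Massart (1993) showed that minimum contrast estimators can have suboptimal rates on very large classes. The closest precedent for a lower bound against *all* likelihood-based procedures is the missing-data example of Robins and Ritov (1997), where such procedures ignore known sampling probabilities. We know of no earlier bound of this type for convex mixture models, or of one that trades observations against evaluations of the components.

Our proofs borrow several ideas. Treating the dominating measure as unknown follows Vardi (1985) and Kong et al. (2003). Lemma 10 adapts the tests behind $\rho$-estimation (Baraud et al., 2017). Lemma 11 uses the stratified sampling of Makovoz (1996). The chain-rule argument follows Yang and Barron (1999), and its use at several resolutions is related to Asadi et al. (2018). The lower bound combines Assouad's method with the familiar sharing of a secret sign as a product of two random signs.

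### 1.4 Organization of paper

Section 2 defines the estimators under study, and Section 3 states the results. Section 4 constructs the hard family, and Section 5 concludes. Proofs and further remarks are in the appendices.

## 2 Estimators with a budget and their risks

Call the function $\theta\mapsto\varphi(x;\theta)$ the *profile* at $x$.

**Definition 1 (Budget).** An estimator with budget $m$ is a possibly randomized rule, which may depend on $n,m,d,h$, of the following form. It receives $X_1,\dots,X_n$ and their profiles. It then selects at most $m$ further points, one at a time, and receives the profile at each. It returns a finitely supported distribution on $\Theta$, and $\hat f$ is the corresponding mixture.

There is no restriction on computation or on the number of components. The $h$-MLLE has budget $n$. The MLE has budget zero. So do penalized and sieve MLEs, EM iterates and posterior means, provided that the penalty, sieve, initialization or prior is chosen without further access to $\varphi$. (A posterior mean can be approximated uniformly by finite mixtures at no cost in evaluations.)

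Define
$$R(n,m)=\inf_{\hat f}\ \sup_{\varphi}\ \sup_{f\in\mathcal C}\ \mathbf E\,\mathrm{KL}_h(f\|\hat f),$$
$$R^+(n,m)=\inf_{\hat f}\ \sup_{\varphi}\ \sup_{f\le4}\ \big\{\mathbf E\,\mathrm{KL}_h(f\|\hat f)-\mathrm{KL}_h(f\|\mathcal C)\big\},$$
where $\hat f$ has budget $m$, $\varphi$ is admissible, and $f$ is a density. We shall use Proposition 3 of Chiu Chong et al. (2024), which states that, for densities $f$ and $g$,
$$\tfrac14\|f-g\|_1^2\le\mathrm{KL}_h(f\|g)\le a^{-1}\|f-g\|_2^2. \tag{2}$$

## 3 Main results

Put
$$\epsilon(n,m)=\begin{cases} n^{-\frac{d+1}{2d+1}}, & 0\le m\le n^{\frac d{2d+1}},\\[2pt] (nm^d)^{-\frac1{d+1}}, & n^{\frac d{2d+1}}\le m\le\sqrt n,\\[2pt] n^{-\frac{d+2}{2d+2}}, & m\ge\sqrt n.\end{cases}$$

**Theorem 2.** For all $n\ge C$ and all $m\ge0$,
$$e^{-C\sqrt{\log n}}\,\epsilon(n,m)\ \le\ R(n,m)\ \le\ C(\log n)^2\,\epsilon(n,m).$$
The same bounds hold with $(\mathbf E\|\hat f-f\|_1)^2$ or $\mathbf E\|\hat f-f\|_2^2$ as the risk.

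**Theorem 3.** If $N=\min(n,m)\ge2$, then
$$c\,N^{-\frac{d+2}{2d+2}}\ \le\ R^+(n,m)\ \le\ C(\log N)\,N^{-\frac{d+2}{2d+2}}.$$
The upper bound is attained by the $h$-MLLE $f_{k,N}$ with $k=\lceil N^{d/(2d+2)}\rceil$.

The next statement follows at once.

**Corollary 4.** Over admissible $\varphi$ and $f\in\mathcal C$, every estimator with budget zero has worst-case risk at least $n^{-(d+1)/(2d+1)-o(1)}$, while the $h$-MLLE attains $n^{-(d+2)/(2d+2)+o(1)}$. The latter rate is attainable with budget $\lfloor n^\beta\rfloor$ if and only if $\beta\ge1/2$.

**Remark 5.** For $d=1$, the three rates are $n^{-2/3}$, $(nm)^{-1/2}$ and $n^{-3/4}$. The transitions occur at $m=n^{1/3}$ and $m=n^{1/2}$.

## 4 A hard family

An auxiliary point reveals nothing about $f$ directly, but it samples the law of the profile under the dominating measure. The data sample that law only after multiplication by $f$. A change in $f$ can therefore be concealed by the reciprocal change in the measure.

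The obstacle is that every component must still integrate to one. We repair these integrals on a small set where $f$ is small. We conceal the repair with further components, repair their integrals in turn, and continue down a tree.

### 4.1 Cell models

A *cell model* consists of a finite set $\mathcal Z$, a function $\varphi$ on $\mathcal Z\times\Theta$ satisfying (1), and finitely many hypotheses $y$ with the uniform prior. Each $y$ specifies a probability vector $\nu_y$ on $\mathcal Z$ and a target $f_y\le4$. The target and all the components must be densities with respect to $\nu_y$. One observes $n$ *data* cells from $f_y\nu_y$ and $m$ *probe* cells from $\nu_y$, all independent.

It is enough to specify finitely many components.

**Lemma 6.** Let $L\ge0$ and let $\varphi_0$ be a function on $\mathcal Z$. For each $l=0,\dots,L$, let there be $2D_l$ functions $u$ with $\|u\|_\infty\le D_l^{-1/d}/\{6(L+1)\}$. Then some family with the Lipschitz property in (1) contains every $\varphi_0+u$, and has only members of the form $\varphi_0+xu$ with $x\in[0,1]$.

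*Proof.* See Appendix C.1. ∎

### 4.2 Construction

Fix integers $D_0,L\ge1$ and an even integer $B\ge44$. Consider a forest with $D_0$ roots and levels $0,\dots,L$. Every node above level $L$ has $B$ children, arranged in $B/2$ pairs. Level $l$ thus has $D_l=D_0B^l$ nodes.

A hypothesis assigns a sign $y_\alpha\in\{\pm1\}$ to each node, subject to
$$y_\beta y_{\beta'}=y_\alpha\quad\text{for every pair }\{\beta,\beta'\}\text{ of children of }\alpha. \tag{3}$$
Set
$$w_l=\frac1{(L+1)D_l},\qquad t_l=\frac{D_l^{-1/d}}{48(L+1)},\qquad \zeta=w_0t_0 .$$
With $\sigma$ uniform on $\{\pm1\}^{D_0}$, define
$$\kappa_0=-\frac{t_0}2\,\mathbf E\frac{\sigma_1}{2+\zeta\sum_j\sigma_j},\qquad \kappa_l=16^l\kappa_0,\qquad \pi_l=\frac{5\kappa_l}{4t_l}.$$
Averaging over $\sigma_1$ first and using $\zeta D_0\le1/96$ gives $w_0t_0^2/9\le\kappa_0\le w_0t_0^2/7$. Hence $\zeta\le\pi_1\le\dots\le\pi_L$.

Each node $\alpha$ has two components $\varphi_0+u_{\alpha,s}$, with $s=\pm1$. Writing $l(\alpha)$ for the level of $\alpha$, the target is the mixture
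$$f_y=\sum_\alpha w_{l(\alpha)}\,(\varphi_0+u_{\alpha,y_\alpha}).$$
There are five kinds of cells. Function values that are not specified are zero.

**Bulk cells.** There is one for each $\sigma\in\{\pm1\}^{D_0}$. On it, $\varphi_0=2$, and $u_{j,s}=t_0s\sigma_j$ for each root $j$. Thus $f_y(\sigma)=2+\zeta\sum_jy_j\sigma_j$. Put $\nu_y(\sigma)=2^{-D_0-1}/f_y(\sigma)$.

**Pair cells.** A pair $\{\beta,\beta'\}$ at level $l$, with parent $\alpha$, has four cells $(\sigma_\beta,\sigma_{\beta'})\in\{\pm1\}^2$. On them,
$$u_{\beta,s}=t_l\mathbf 1\{\sigma_\beta\ne s\},\quad u_{\beta',s}=t_l\mathbf 1\{\sigma_{\beta'}\ne s\},\quad u_{\alpha,s}=\frac{t_l}{2B}\mathbf 1\{\sigma_\beta\sigma_{\beta'}=s\}.$$
The resulting values of $f_y$, and our choice of $\nu_y$, are as follows.

| Disagreements between $(\sigma_\beta,\sigma_{\beta'})$ and $(y_\beta,y_{\beta'})$ | $0$ | $1$ | $2$ |
|---|---|---|---|
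| $f_y/(w_lt_l)$ | $1/2$ | $1$ | $5/2$ |
| $\nu_y/\pi_l$ | $2$ | $1$ | $2/5$ |

**Leaf cells.** A leaf $\alpha$ has two cells $(\alpha,\pm1)$, and $u_{\alpha,s}=t_L$ on $(\alpha,s)$. Put $\nu_y(\alpha,y_\alpha)=2\kappa_L/t_L$ and $\nu_y(\alpha,-y_\alpha)=0$.

**The reservoir.** This cell has measure $1/2-\nu_y(\text{bulk})$. On it, $\varphi_0=2$, and $u_{\alpha,s}$ takes the value that makes its $\nu_y$-integral zero. We shall check that this value does not depend on $y$.

**The null cell.** This cell carries the remaining measure.

### 4.3 Properties

**Proposition 7.** Suppose that
$$\max\{D_L\pi_L,\ m\pi_L,\ n\kappa_L/D_L\}\le B^{-3}. \tag{4}$$
Then the construction defines a cell model with $f_y\in\mathcal C$. For every root $j$, the laws of the observations given $y_j=1$ and given $y_j=-1$ are within total variation distance $1/2$.

*Proof.* See Appendix A.2. ∎

## 5 Conclusion

The auxiliary sample of the $h$-MLLE was introduced to approximate an integral. When the components can vanish, evaluations away from the data are also necessary for the optimal rate. About $\sqrt n$ of them are needed under correct specification, and about $n$ without it.

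Two questions remain. The bounds of Theorem 2 differ by a subpolynomial factor. Also, our estimator for $m\ll n$ comes from a minimax theorem, and we do not know whether an efficient algorithm attains its risk.

## Appendix A. Proofs of main results

### A.1 Preliminaries

The four lemmas of this subsection are proved in Appendix C. The first two serve the lower bounds.

**Lemma 8.** Consider a cell model, and let $\mathcal B$ be its Bayes risk for the loss $\|\hat f-f_y\|_{L_1(\nu_y)}$, over mixture-valued estimators. Fix an estimator with budget $m$, and let $\delta>0$. Then there are a hypothesis $y$ and a map $\tau:[0,1]\to\mathcal Z$ carrying $\mu$ to $\nu_y$ with the following property. For the family $\varphi(\tau(\cdot);\theta)$ and the target $f=f_y\circ\tau$,
$$\mathbf E\|\hat f-f\|_1\ge\mathcal B-\delta .$$

**Lemma 9.** Suppose that a cell model contains cells $\sigma\in\{\pm1\}^D$ with $\nu_y(\sigma)\ge2^{-D}/5$, on which all components are affine in $\sigma$. Let $g_y\in\mathcal C$ have coefficient $\zeta y_j$ at $\sigma_j$, where $\zeta>0$ and each $y_j$ is a uniform sign. Suppose that, for each $j$, the laws of the observations given $y_j=\pm1$ are within total variation distance $1/2$. Then every mixture-valued estimator satisfies
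$$\mathbf E\|\hat f-g_y\|_{L_1(\nu_y)}\ge\zeta\sqrt D/18 .$$

For the upper bound we use a finite problem. Let $\theta_1,\dots,\theta_M$ be the grid in $\Theta$ with spacing $n^{-3}$. Let $\mathcal W$ be the set of probability vectors in $\mathbb R^M$ whose entries are multiples of $1/(Mn^3)$. Fix $\lambda\ge0$ and a finite set $\mathcal V\subset\mathbb R^M$ whose elements satisfy
$$\lambda\le v_j\le C,\qquad |v_i-v_j|\le C\|\theta_i-\theta_j\|_1. \tag{5}$$

In this problem, a *mixture* is a function $p(v)=\langle w,v\rangle$, where $w$ is any probability vector. A probability vector $\nu$ on $\mathcal V$ is *calibrated* if $\sum_v\nu(v)v_j=1$ for all $j$. In that case $p\nu$ is a probability vector for every mixture $p$. For nonnegative functions on $\mathcal V$, put
$$H(A,A')=\Big\{\sum_v\big(\sqrt{A(v)}-\sqrt{A'(v)}\big)^2\Big\}^{1/2}.$$

**Lemma 10.** For mixtures $p,p'$ and calibrated $\nu,\nu'$, we have $H(p\nu,p'\nu)\le3H(p\nu,p'\nu')$.

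**Lemma 11.** Let $1\le D\le2n$, $w\in\mathcal W$ and $q=\langle w,\cdot\rangle$. There is a random mixture $g$ with at most $(2^d+1)D$ components such that $\mathbf Eg=q$ and, at every $v\in\mathcal V$,
$$\mathbf E\exp\frac{(\sqrt g-\sqrt q)^2}{C_0D^{-1-1/d}}\le2,\qquad \mathbf E\exp\frac{(g-q)^2}{C_0D^{-1-2/d}}\le2. \tag{6}$$
It takes values in a set that does not depend on $w$ and has cardinality at most $e^{C_0D\log n}$. Here $C_0\ge2$ is a constant.

### A.2 Proofs of the lower bounds

**Proof of Proposition 7.**

*Step 1: normalization.* By symmetry, $\nu_y(\text{bulk})$ does not depend on $y$. It lies in $[0.25,0.26]$, so the reservoir has measure at least $1/5$, and $\varphi_0$ integrates to one. The pair and leaf cells have total measure
$$\tfrac{11}5\sum_{l=1}^LD_l\pi_l+\tfrac85D_L\pi_L\le6D_L\pi_L<\tfrac12 .$$
Hence $\nu_y$ is a probability vector.

Let $\alpha$ be a node at level $l$. Outside the reservoir, the integral of $u_{\alpha,s}$ has the following parts.

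| Cells | Present when | Integral |
|---|---|---|
| Bulk | $l=0$ | $-\kappa_0\,sy_\alpha$ |
| The pair containing $\alpha$ | $l\ge1$ | $\kappa_l(11/4-sy_\alpha)$ |
| All pairs of children of $\alpha$ | $l<L$ | $\kappa_l(11+sy_\alpha)$ |
| Leaf cells of $\alpha$ | $l=L$ | $\kappa_L(1+sy_\alpha)$ |

For the second row, the integral is $\frac75t_l\pi_l$ if $s=y_\alpha$ and $3t_l\pi_l$ otherwise. For the third row, (3) shows that each of the $B/2$ pairs contributes $t_{l+1}\pi_{l+1}/(2B)$, multiplied by $12/5$ if $s=y_\alpha$ and by $2$ otherwise. We then use $t_{l+1}\pi_{l+1}=20\kappa_l$.

At every node the terms in $sy_\alpha$ cancel. The total is therefore independent of $y$, and it is at most $14\kappa_l$. So the reservoir value of $u_{\alpha,s}$ is independent of $y$, with modulus at most $70\kappa_l\le t_l$. Thus $\|u_{\alpha,s}\|_\infty\le t_l$, and each $\varphi_0+u_{\alpha,s}$ is a density bounded by $4$ under every $\nu_y$. Lemma 6 completes the family. Since $\sum_lD_lw_l=1$, we have $f_y\in\mathcal C$.

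*Step 2: what the observations reveal.* Replace the sample sizes by independent Poisson variables with means $10n$ and $10m$. By Chebyshev's inequality, these are at least $n$ and $m$, respectively, with probability at least $3/4$. They are independent of $y$. It therefore suffices to bound the total variation distance in the Poisson experiment by $3/8$.

Group the cells into *sites*: the bulk, each pair, each leaf, the reservoir and the null cell. The masses of a site under $\nu_y$ and under $f_y\nu_y$ do not depend on $y$. Conditionally on the sites of all observations, the following hold.

- A datum in the bulk or in a pair is uniform on that site.
- The law of a probe in a pair depends only on the two signs of that pair.
- An observation at a leaf reveals only the sign of that leaf.
- The law of a probe in the bulk depends only on the root signs. Flipping one of them moves it by at most $\zeta$ in total variation.

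Call a leaf *exposed* if its site contains an observation. Call any other node *exposed* if some pair of its children either receives a probe or consists of two exposed nodes. Let $\rho_l$ be the probability of exposure at level $l$. The exposures of two siblings depend on disjoint sets of sites, so they are independent. Therefore
$$\rho_L\le20n\kappa_L/D_L+16m\pi_L\le B^{-1},\qquad \rho_{l-1}\le\tfrac B2\,(44m\pi_l+\rho_l^2).$$
Since $44m\pi_l\le B^{-2}$, induction gives $\rho_0\le B^{-1}$.

*Step 3: flipping a root.* Fix sites for which root $j$ is not exposed. Build a set $F$ of nodes, starting from $j$. Whenever a non-leaf node belongs to $F$, add exactly one unexposed member from each pair of its children.

Flipping all signs in $F$ preserves (3), so it is a bijection from the hypotheses with $y_j=1$ to those with $y_j=-1$. It changes no sign in a probed pair or at an observed leaf. It therefore affects only the law of the bulk probes, whose expected number is at most $10m$. Averaging over the sites, the total variation distance is at most
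$$\rho_0+10m\zeta\le B^{-1}+10B^{-3}<3/8. \qquad∎$$

**Proof of the lower bound in Theorem 2.** First let $m\le\sqrt n$. Write $\epsilon=\epsilon(n,m)$, $A=n\epsilon$ and $A_0=\epsilon^{-d/(d+2)}$. The definition of $\epsilon$ gives
$$1\le A_0\le A\le n,\qquad \epsilon A^{1+1/d}\le1,\qquad m\epsilon A^{1/d}\le1. \tag{7}$$
Take
$$B=2\lceil e^{\sqrt{\log n}}\rceil,\qquad K=B^{9d},\qquad D_0=\lceil KA_0\rceil,$$
and let $L\ge1$ be the least integer with $B^LA_0\ge A$. Then $L\le1+\sqrt{\log n}$ and $KA\le D_L\le2KBA$. For large $n$ we also have $B\ge44$ and $16^L\le B^3$. The upper bound on $\kappa_0$ yields
$$\kappa_L\le B^3K^{-1-2/d}\epsilon,\qquad \pi_L\le B^3K^{-1-2/d}\epsilon\,D_L^{1/d}.$$
By (7), each quantity on the left of (4) is at most $4B^5K^{-1/d}=4B^{-4}\le B^{-3}$.

Proposition 7 and Lemmas 8 and 9, with $g_y=f_y$, now show that the worst-case value of $(\mathbf E\|\hat f-f\|_1)^2$ is at least
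$$c\,\zeta^2D_0\ \ge\ c(L+1)^{-4}D_0^{-1-2/d}\ \ge\ e^{-C\sqrt{\log n}}\epsilon .$$
Jensen's inequality and (2) transfer this bound to the other two risks.

For $m>\sqrt n$, a standard hypercube suffices. Let $\nu_y$ be uniform on $\{\pm1\}^D$. Take the components $1+ts\sigma_j$, where $t=D^{-1/d}/6$, and the targets $f_y=1+(t/D)\sum_jy_j\sigma_j$. Probes are uninformative. Hypotheses that differ in one sign have KL divergence at most $CnD^{-2-2/d}$. With $D=\lceil Cn^{d/(2d+2)}\rceil$, Pinsker's inequality and Lemmas 6, 8 and 9 give
$$R(n,m)\ge c\,n^{-\frac{d+2}{2d+2}}\quad\text{for every }m, \tag{8}$$
and likewise for the other two risks. ∎

**Proof of the lower bound in Theorem 3.** In view of (8), it remains to prove that $R^+(n,m)\ge cm^{-(d+2)/(2d+2)}$. Fix a small constant $\gamma\in(0,1/2)$. For $y,\sigma\in\{\pm1\}^D$, put
$$\omega=\frac2{1+\gamma^2},\qquad t=\frac{\gamma D^{-1/d}}{12},\qquad Z=\frac tD\sum_jy_j\sigma_j .$$
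Use two copies of $\{\pm1\}^D$ as cells, as follows.

| | First copy | Second copy |
|---|---|---|
| Component $(j,s)$ | $\omega(1+ts\sigma_j)$ | $\omega(\gamma^2+\gamma ts\sigma_j)$ |
| $2^{D+1}\nu_y$ | $1-Z$ | $1+Z/\gamma$ |
| $f_y$ | $\omega/(1-Z)$ | $\omega\gamma^2/(1+Z/\gamma)$ |

Each component has integral
$$\tfrac\omega2\big(1-t^2sy_j/D+\gamma^2+t^2sy_j/D\big)=1,$$
and Lemma 6 applies with $L=0$. The data law $f_y\nu_y$ is a probability vector that does not depend on $y$. Flipping one sign changes the law of the probes by at most $CmD^{-2-2/d}$ in KL divergence. Hence Lemma 9 applies for $D=\lceil Cm^{d/(2d+2)}\rceil$, with $g_y$ the average of the components $(j,y_j)$ and $\zeta=\omega t/D$.

Since $|Z|\le\gamma/12$, we have $|f_y-g_y|\le5\gamma|Z|$ on both copies. Thus $\|f_y-g_y\|_{L_2(\nu_y)}\le6\gamma t/\sqrt D$. By Lemma 8 and (2),
$$R^+(n,m)\ge\Big\{\frac14\Big(\frac1{18}-6\gamma\Big)^2-\frac{36\gamma^2}a\Big\}\frac{t^2}D .$$
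For $\gamma$ small in terms of $a$, the right-hand side is at least $cD^{-1-2/d}$. ∎

### A.3 Proofs of the upper bounds

We first solve the finite problem. One observes $V_1,\dots,V_n$, independent with law $q\nu$, where $q=\langle w,\cdot\rangle$. Both $w\in\mathcal W$ and the calibrated vector $\nu$ are unknown. The loss of a mixture $\hat q$ is $\sum_v\nu(\hat q-q)^2$.

**Proposition 12.** Let $n\ge3$ and $1\le D\le n$. There is a constant $C_1$ such that the minimax risk of the finite problem is at most

(a) $C(D\log n/n+D^{-1-1/d})$, for every $\lambda\ge0$;

(b) $C(D/n+D^{-1-2/d})\log n$, if $\lambda\ge C_1D^{-1-1/d}\log n$.

*Proof.* Rules are maps from the finite set $\mathcal V^n$ to a simplex, and the risk is convex and continuous in the rule. By Lemma 13, it suffices to bound the Bayes risk under an arbitrary finitely supported prior on $(w,\nu)$. We may use a randomized rule, since averaging it does not increase the risk.

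*Step 1: information at each resolution.* Put $D_l=2^lD$, and let $J$ be the least index with $D_J\ge n$. Given $(w,\nu)$, draw $g_0,\dots,g_J$ by Lemma 11 with parameters $D_0,\dots,D_J$, independently of each other and of the data. Let $T$ be independent and uniform on $\{1,\dots,n\}$. Define
$$\mathcal H=\sigma(T,V_1,\dots,V_{T-1}),\qquad \mathcal F_l=\mathcal H\vee\sigma(g_0,\dots,g_l).$$
Write $\mathbf E_l$ for expectation given $\mathcal F_l$, and set, pointwise on $\mathcal V$,
$$p_l=\mathbf E_lq,\qquad \nu_l=\mathbf E_l\nu,\qquad P_l=\mathbf E_l[q\nu],\qquad \bar P=\mathbf E[q\nu\mid\mathcal H].$$
Then $p_l$ is a mixture and $\nu_l$ is calibrated. Moreover, $P_l$ and $\bar P$ are the laws of $V_T$ given $\mathcal F_l$ and $\mathcal H$. The chain rule for mutual information gives
$$\mathbf E\,\mathrm{KL}(P_l\|\bar P)=\frac1nI(g_0,\dots,g_l;V_1,\dots,V_n)\le\iota_l^2:=\frac{2C_0D_l\log n}n. \tag{9}$$

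For random functions, put $\mathsf H=(\mathbf EH^2)^{1/2}$. This satisfies the triangle inequality. By joint convexity of $H^2$, it does not increase when the same conditional expectation is applied to both arguments. By (9), $\mathsf H(P_l,\bar P)\le\iota_l$.

With $r_l=C_0D_l^{-1-1/d}$, the bounds (6) give
$$\mathsf H(P_l,g_l\nu_l)\le\mathsf H(q\nu,g_l\nu)\le\sqrt{r_l},\qquad \mathbf E\sum_v\nu(q-g_0)^2\le C_0D^{-1-2/d}. \tag{10}$$

*Step 2: the rule.* Let $(\hat q,\hat\nu)$ minimize $H(\hat q\hat\nu,\bar P)$ over mixtures and calibrated vectors. This pair is $\mathcal H$-measurable. For any $\mathcal F_0$-measurable mixture $p$, Lemma 10 and minimality give
$$\mathsf H(p\nu_0,\hat q\nu_0)\le3\mathsf H(p\nu_0,\hat q\hat\nu)\le6\mathsf H(p\nu_0,\bar P).$$
Mixtures are bounded, and $p-\hat q$ is $\mathcal F_0$-measurable. Hence
$$\mathbf E\sum_v\nu(p-\hat q)^2=\mathbf E\sum_v\nu_0(p-\hat q)^2\le C\{\mathsf H(p\nu_0,P_0)^2+\iota_0^2\}. \tag{11}$$
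Taking $p=g_0$ and using (10) proves (a).

For (b), we take $p=p_0$. We must then bound $e_0$, where
$$e_l=\mathsf H(P_l,p_l\nu_l).$$
This quantity measures the posterior dependence between the target and the measure, which is what the hard family exploits.

*Step 3: truncation.* Let $U\ge0$ be a random function with $\mathbf E[e^{U(v)}\mid\mathcal H]\le2$ for all $v$. Then
$$\mathbf E\sum_v\nu_j\,(U-\log n)_+\le2\iota_j^2/\lambda\quad\text{for every }j. \tag{12}$$
To see this, apply Lemma 14(ii) to the laws $\mathbf P(\mathrm d\omega)P_j(v)$ and $\mathbf P(\mathrm d\omega)\bar P(v)$, where $\omega$ ranges over the underlying probability space. Since $e^{(U-\log n)_+}\le1+e^U/n$, we obtain
$$\mathbf E\sum_vP_j\,(U-\log n)_+\le\iota_j^2+\log(1+2/n)\le2\iota_j^2 .$$
Now (12) follows from $P_j\ge\lambda\nu_j$.

Put $\eta_l=(r_l\log n/\lambda)^{1/2}$, and choose $C_1$ so large that $\sum_l\eta_l\le10^{-3}$. Note that
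$$\eta_l\iota_l=2^{-l/(2d)}\eta_0\iota_0. \tag{13}$$
For $i\ge l$, define $\tilde p=\tilde p_{i,l}$ by projecting $\sqrt{p_i}$ pointwise onto the interval with centre $\sqrt{g_l}$ and radius $\sqrt{r_l\log n}$, and squaring. Since $g_l\ge\lambda$,
$$\tilde p\ge g_l/4,\qquad |\tilde p-g_l|\le3\eta_lg_l. \tag{14}$$
By (6) and the conditional Jensen inequality, $U=(\sqrt{p_i}-\sqrt{g_l})^2/r_l$ satisfies the hypothesis of (12). Also, $(\sqrt{p_i}-\sqrt{\tilde p})^2\le r_l(U-\log n)_+$. Therefore
$$\mathsf H(p_i\nu_j,\tilde p\nu_j)\le2\eta_l\iota_j\quad\text{for every }j. \tag{15}$$
Taking $i=l=j=J$, and using (10), (13) and $r_J\le C_0/n$, gives
$$e_J\le\sqrt{r_J}+\sqrt{r_J\log n}+2\eta_J\iota_J\le C\iota_0. \tag{16}$$

*Step 4: recursion over resolutions.* Let $l<J$ and $\tilde p=\tilde p_{l+1,l}$. We have $P_l=\mathbf E_lP_{l+1}$ and $p_l\nu_l=\mathbf E_l[p_{l+1}\nu_l]$. By (15),
$$e_l\le e_{l+1}+4\eta_l\iota_{l+1}+\mathsf H\big(\mathbf E_l[\tilde p\nu_{l+1}],\mathbf E_l[\tilde p\nu_l]\big). \tag{17}$$
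The function $g_l$ is $\mathcal F_l$-measurable, and $\mathbf E_l\nu_{l+1}=\nu_l$. So (14) and the Cauchy–Schwarz inequality give
$$\big|\mathbf E_l[\tilde p(\nu_{l+1}-\nu_l)]\big|=\big|\mathbf E_l[(\tilde p-g_l)(\nu_{l+1}-\nu_l)]\big|\le6\eta_lg_l\sqrt{\nu_l}\,\big\{\mathbf E_l(\sqrt{\nu_{l+1}}-\sqrt{\nu_l})^2\big\}^{1/2}.$$
Use $\mathbf E_l[\tilde p\nu_l]\ge g_l\nu_l/4$ and $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/x'$. Points with $\nu_l=0$ contribute nothing. The last term of (17) is then at most
$$12\eta_l\,\mathsf H(g_l\nu_{l+1},g_l\nu_l)\le24\eta_l\,\mathsf H(\tilde p\nu_{l+1},\tilde p\nu_l)\le24\eta_l\big\{4\eta_l\iota_{l+1}+\mathsf H(p_{l+1}\nu_{l+1},p_{l+1}\nu_l)\big\}.$$
Passing through $p_l\nu_l$ and applying Lemma 10 gives
$$\mathsf H(p_{l+1}\nu_{l+1},p_{l+1}\nu_l)\le4\mathsf H(p_{l+1}\nu_{l+1},p_l\nu_l)\le4(e_l+e_{l+1}+2\iota_{l+1}).$$
Consequently,
$$e_l\le e_{l+1}+250\,\eta_l(e_l+e_{l+1}+\iota_{l+1}).$$
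Let $e^*=\max_le_l$. Summing this recursion and using (13) and (16) gives $e^*\le e^*/2+C\iota_0$. Thus $e_0\le C\iota_0$, and (11) yields
$$\mathbf E\sum_v\nu(p_0-\hat q)^2\le C\iota_0^2. \tag{18}$$

*Step 5: approximation error.* Put $\delta=C_0D^{-1-2/d}$, so that $\delta\le r_0\le\lambda$. By (6) and Jensen's inequality, (12) applies to $U=(p_0-g_0)^2/\delta$. Therefore
$$\mathbf E\sum_v\nu(p_0-g_0)^2=\mathbf E\sum_v\nu_0(p_0-g_0)^2\le\delta\log n+2\iota_0^2 .$$
Together with (10) and (18), this proves (b). ∎

**Proof of the upper bound in Theorem 2.** By (2), it suffices to bound the squared $L_2$ risk. We may assume $m\le n$. Each $f\in\mathcal C$ is uniformly within $Cn^{-3}$ of some $f_w=\sum_jw_j\varphi(\cdot;\theta_j)$ with $w\in\mathcal W$. Replacing $f$ by $f_w$ changes the risk by at most $Cn^{-2}$.

Fix $\lambda\in[0,1/2]$. Given the profile at $x$, round each $\varphi(x;\theta_j)/h(x)$ randomly and without bias to an adjacent multiple $\tilde v_j$ of $n^{-3}$. Set $V(x)_j=(1-\lambda)\tilde v_j+\lambda$. The possible values lie in a known finite set $\mathcal V$ satisfying (5). If $Y\sim h$, the law $\nu$ of $V(Y)$ is calibrated.

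Independently for each $i$, replace $X_i$ by a fresh draw from $h$ with probability $\lambda$, and call the result $X_i'$. (The case $\lambda=1/2$ appears in Appendix B.5 of Chiu Chong et al., 2024.) The density of $X_i'$ relative to $h\mu$ is $(1-\lambda)f_w/h+\lambda$. At each $x$, this is within $n^{-3}$ of $\langle w,V(x)\rangle$. Hence the joint law of the $V(X_i')$ is within $n^{-2}$ of $(q\nu)^{\otimes n}$ in total variation. Furthermore, for any weights $\hat w$, Jensen's inequality gives
$$\sum_v\nu(v)\langle\hat w-w,v\rangle^2\ge(1-\lambda)^2\int\frac{(f_{\hat w}-f_w)^2}h\,\mathrm d\mu\ge\frac{\|f_{\hat w}-f_w\|_2^2}{4b}.$$
So Proposition 12 bounds the squared $L_2$ risk, up to a constant factor and an additive $Cn^{-2}$.

If $m\le n^{d/(2d+1)}$, take $\lambda=0$ and $D=\lceil n^{d/(2d+1)}\rceil$ in part (a).

Otherwise, take $\lambda=m/(2n)$. More than $m$ fresh draws are requested with probability at most $e^{-m/6}\le Cn^{-2}$. In that event, return an arbitrary mixture without evaluating them. Apply part (b) with
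$$D=\Big\lceil\max\big\{n^{\frac d{2d+2}},\ (C_1\log n/\lambda)^{\frac d{d+1}}\big\}\Big\rceil,$$
which is at most $n$ for large $n$. We have $D/n\le C\epsilon(n,m)\log n$ and $D^{-1-2/d}\le\epsilon(n,m)$, which proves the bound. ∎

**Proof of the upper bound in Theorem 3.** This is a standard fast-rate argument. The convex set $\mathcal C$ is compact in the uniform norm. Let $g^*$ minimize $\mathrm{KL}_h(f\|\cdot)$ over it, and put $\mathcal E(g)=\mathrm{KL}_h(f\|g)-\mathrm{KL}_h(f\|g^*)$.

Along the segment from $g^*$ to $g\in\mathcal C$, the second derivative of $\mathcal E$ lies between $c\|g-g^*\|_2^2$ and $C\|g-g^*\|_2^2$. The first derivative at $g^*$ is nonnegative. So $\mathcal E(g)\ge c\|g-g^*\|_2^2$. It follows that the bounded variable
$$\log\frac{g^*+h}{g+h}(X_i)+\log\frac{g^*+h}{g+h}(Y_i)$$
has mean $\mathcal E(g)$ and variance at most $C\mathcal E(g)$. Let $\mathcal E_N(g)$ be its average over $i\le N$.

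The class $\mathcal C_k$ has a uniform $1/N$-net of cardinality at most $e^{Ck\log N}$. By Bernstein's inequality, with probability at least $1-1/N$,
$$|\mathcal E_N(g)-\mathcal E(g)|\le\tfrac12\mathcal E(g)+Ck\log N/N\quad\text{for all }g\in\mathcal C_k .$$
Since $f_{k,N}$ minimizes $\mathcal E_N$,
$$\mathbf E\,\mathcal E(f_{k,N})\le3\inf_{\mathcal C_k}\mathcal E+Ck\log N/N .$$

For $k\ge2^d+1$, apply the sampling scheme of Appendix C.5 to a mixing distribution of $g^*$, with $D=\lfloor k/(2^d+1)\rfloor$. This gives a random $g\in\mathcal C_k$ with $\mathbf Eg=g^*$ and $\mathbf E\|g-g^*\|_2^2\le Ck^{-1-2/d}$. The first-order Taylor term of $\mathcal E(g)$ has mean zero, so $\inf_{\mathcal C_k}\mathcal E\le Ck^{-1-2/d}$. This bound is trivial for smaller $k$. The stated choice of $k$ finishes the proof. ∎

## Appendix B. Discussions and remarks

### B.1 The role of vanishing densities

Proposition 12(b) uses $\lambda$ only through the lower bound in (5). Suppose that the components themselves satisfy $\varphi\ge n^{-1/2}$. The rounded profiles then satisfy (5) with $\lambda=cn^{-1/2}$, without any auxiliary points. For $f\in\mathcal C$, budget zero therefore attains the rate $n^{-(d+2)/(2d+2)}(\log n)^2$. The separation in Corollary 4 is absent under the positivity assumption of Li and Barron (1999). It arises in the setting for which the lifted divergence was proposed.

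### B.2 Scope of the bounds

The upper bounds use no geometry of $\mathcal X$. They hold on any sample space with a density $a\le h\le b$, and with any constants in (1).

The lower bounds are worst-case statements over the class (1), and the hard family depends on $n$ and $m$. They do not assert that auxiliary points are needed for a particular family, such as beta densities, whose integrals may be available by other means.

## Appendix C. Auxiliary proofs

### C.1 Proof of Lemma 6

Choose $L+1$ cubes in $\Theta$ with side $1/(L+1)$ and disjoint interiors. Since $\lceil(2D_l)^{1/d}\rceil\le3D_l^{1/d}$, the $l$th contains $2D_l$ cubes with disjoint interiors and half-side $r=D_l^{-1/d}/\{6(L+1)\}$. Assign one of these, with centre $\theta_u$, to each $u$ at level $l$. On it, set
$$\varphi(\cdot;\theta)=\varphi_0+(1-\|\theta-\theta_u\|_\infty/r)\,u,$$
and set $\varphi(\cdot;\theta)=\varphi_0$ outside all assigned cubes. This family is continuous in $\theta$ and $1$-Lipschitz on each piece, hence $1$-Lipschitz on $\Theta$. ∎

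### C.2 Proof of Lemma 8

Draw $y$ from the prior, and lay out the cells as consecutive intervals of lengths $\nu_y(z)$. Cut $[0,1]$ into $Q$ equal blocks, and permute the blocks uniformly at random. This defines a random map $\tau$ carrying $\mu$ to $\nu_y$. All but at most $|\mathcal Z|$ blocks lie within a single cell. Call these blocks pure.

With each observation or evaluation, reveal the cell labels throughout its block. We may then assume that the estimator evaluates in $m$ previously unseen blocks. Whatever its selection rule, the original index of each new block is uniform among the indices not yet seen.

With probability $1-O(1/Q)$, the data occupy distinct blocks and every block seen is pure. Given distinct pure data blocks, the data positions are uniform subject to lying in distinct blocks. They are independent of $y$ and of the cell labels.

The whole interaction can therefore be simulated from the $n$ data and $m$ probes of the cell model, with total variation error $O(1/Q)$. The $L_1$ loss of a mixing distribution is the same in the two models, and it is at most $2$. So the risk, averaged over $y$ and $\tau$, is at least $\mathcal B-O(1/Q)$. Take $Q$ large. ∎

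### C.3 Proof of Lemma 9

On the given cells, write $\hat f-g_y=x_0+\sum_jx_j\sigma_j$. By symmetry, Lemma 14(iii) and the Cauchy–Schwarz inequality,
$$\|\hat f-g_y\|_{L_1(\nu_y)}\ge\frac15\mathbf E_\sigma\Big|\sum_{j=1}^Dx_j\sigma_j\Big|\ge\frac1{5\sqrt{3D}}\sum_{j=1}^D|x_j| .$$
Each $x_j$ is the error in estimating $\zeta y_j$. The two conditional laws have overlap at least $1/2$, so $\mathbf E|x_j|\ge\zeta/2$. Finally, $10\sqrt3<18$. ∎

### C.4 Proof of Lemma 10

Put $\psi=(p'-p)/(p+p')$, with $0/0=0$, and let
$$S=\sum_v\nu\,(p+p')\psi^2,\qquad S'=\sum_v\nu'(p+p')\psi^2 .$$
Calibration gives $\sum\nu(p'-p)=\sum\nu'(p'-p)=0$. Hence $\sum\psi p\nu=-S/2$ and $\sum\psi p'\nu'=S'/2$. By the Cauchy–Schwarz inequality,
$$\tfrac12(S+S')=\sum_v\psi\,(p'\nu'-p\nu)\le H(p\nu,p'\nu')\sqrt{2(S+S')} .$$
Thus $H(p\nu,p'\nu)^2\le S\le8H(p\nu,p'\nu')^2$. ∎

### C.5 Proof of Lemma 11

Partition $\Theta$ into $\lceil D^{1/d}\rceil^d\le2^dD$ equal cubes. In a cube of $w$-mass $\omega>0$, draw $\lceil D\omega\rceil$ independent points from the conditional mixing distribution. Give each the weight $\omega/\lceil D\omega\rceil\le1/D$. The resulting mixture $g$ is unbiased and has at most $(2^d+1)D$ components. Each location and each weight has at most $n^C$ possible values, which gives the cardinality bound.

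At a fixed $v$, the value $g(v)$ is a sum of at most $CD$ independent nonnegative terms. Each lies in an interval of length $r=CD^{-1-1/d}$. By Hoeffding's inequality, $(g-q)^2\le CDr^2u$ with probability at least $1-2e^{-u}$.

The variance of each term is also at most $r$ times its mean. By Bernstein's inequality, $|g-q|\le\sqrt{2rqu}+ru$ with probability at least $1-2e^{-u}$. On this event, considering the cases $q\le ru$ and $q>ru$ separately gives
$$(\sqrt g-\sqrt q)^2\le\min\{|g-q|,\ (g-q)^2/q\}\le6ru .$$
A nonnegative variable $U$ with $\mathbf P(U>u)\le2e^{-u}$ for all $u>0$ satisfies $\mathbf Ee^{U/3}\le2$. This proves (6). ∎

## Appendix D. Technical results

**Lemma 13 (Fan, 1953).** Let $(r_i)_{i\in I}$ be continuous convex functions on a compact convex set $\mathcal A\subset\mathbb R^p$. Then
$$\min_{x\in\mathcal A}\sup_{i\in I}r_i(x)=\sup_\Pi\min_{x\in\mathcal A}\sum_i\Pi(i)r_i(x),$$
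where $\Pi$ ranges over the finitely supported distributions on $I$.

**Lemma 14 (Standard inequalities; see, e.g., Boucheron et al., 2013).**

(i) *Hoeffding and Bernstein.* Let $S$ be a sum of $k$ independent variables, each within $r$ of its mean. For $u>0$, each of the bounds
$$|S-\mathbf ES|\le r\sqrt{2ku},\qquad |S-\mathbf ES|\le\sqrt{2u\operatorname{Var}S}+ru$$
holds with probability at least $1-2e^{-u}$.

(ii) *Divergence inequalities.* For probability measures $P,Q$ and bounded $F$,
$$\mathbf E_PF\le\mathrm{KL}(P\|Q)+\log\mathbf E_Qe^F .$$
Also, $\max\{H(P,Q)^2,\,2\,\mathrm{TV}(P,Q)^2\}\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$.

(iii) *Khintchine.* For independent uniform signs $\sigma_j$ and real $x_j$, we have $\mathbf E|\sum_jx_j\sigma_j|\ge\|x\|_2/\sqrt3$.
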